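# Wasserstein ABC for i.i.d. models: polynomial-time sampling from pooled simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) with the Wasserstein distance accepts a synthetic data set when it lies within a threshold $\varepsilon$ of the $n$ observations. At small thresholds the acceptance probability is typically exponentially small in $n$. We show that, for models generating i.i.d. observations, this probability does not determine the cost of the method. Given a pool of $m$ simulated observations, we approximately count and sample the subsets of size $n$ that would be accepted, using a number of arithmetic operations polynomial in $m$. This holds for every ground metric, order $p\in[1,\infty)$, data set and threshold. The resulting sampler is close to the best possible selection rule on every instance. Suppose some rule, knowing the model and with unlimited computing power, selects a parameter and a data set from $N_0$ prior draws with $m_0$ observations each, with total variation error $\gamma$. Then ours achieves error $2\gamma+\delta$ from $O(N_0/\delta)$ prior draws with $nm_0$ observations each. Up to polynomial changes, the required budget is determined by the target law of the parameter and a single synthetic observation. In fixed dimensions, under Lipschitz and lower mass conditions, the total cost is polynomial in $n$, $1/\varepsilon$ and $1/\delta$. When the dimension of the observations may grow, the analogous guarantee fails for the maximum mean discrepancy, the energy distance and the distance between sample means, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

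## 1 Introduction

Approximate Bayesian computation replaces likelihood evaluations by comparisons between observed and simulated data. Bernton, Jacob, Gerber and Robert (2019) proposed to make this comparison with the Wasserstein distance between empirical distributions, which requires no summary statistics. They proved, under regularity conditions, that the resulting Wasserstein ABC (WABC) posterior tends to the exact posterior as the threshold vanishes. They also pointed out that nothing ensures that a sampler can reach small thresholds at an acceptable cost, and their own sampler slows down markedly as the threshold decreases. The obstacle affects every algorithm that waits for a whole simulated data set to be accepted, since that event can have probability $e^{-cn}$ or less at every parameter.

We consider here models with i.i.d. observations, for which there is an alternative. Any $n$ members of a pool of $m$ simulated observations form a valid synthetic data set, so a pool of polynomial size contains exponentially many data sets. Two questions arise. Can the accepted ones be counted and sampled without enumeration? And how large must the pool be?

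Theorem 2.3 answers the first question positively, with no condition on the pool, the data, the ground metric or the threshold. The reason is an exchange property of optimal assignments. It implies that a Markov chain which replaces one synthetic observation at a time has relaxation time at most $n$, however strongly the transport cost is penalized. The same inequality then allows the penalty to be converted into the sharp threshold of WABC at a polynomial price.

Theorems 3.1 and 3.3 answer the second question. The pooled sampler needs pools at most $n$ times larger than those of the best rule that selects its output among prior simulations. The necessary budget is polynomially related to the difficulty of importance sampling for the parameter together with one synthetic observation. Neither result needs any regularity of the model. Explicit polynomial budgets follow when the model puts enough mass near each observation, and also on bounded spaces of any dimension when a fixed smaller threshold has acceptance probability $e^{-O(n)}$.

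The target throughout is the WABC posterior as originally defined. The polynomial exponents are large, and we have not tried to optimize them.

### 1.1 Set-up and notation

Let $(\mathcal Y,\rho)$ be a Polish metric space, and fix $p\in[1,\infty)$, $\varepsilon\ge0$ and observations $y_1,\dots,y_n\in\mathcal Y$. No assumption is made on how the observations arose. The parameter $\theta\in\mathcal H$ has prior $\pi$, and synthetic data sets $z=z_{1:n}$ have law $\mu_\theta^{\otimes n}$. We can draw from $\pi$ and from each $\mu_\theta$, and we have no other access to the model.

With $c_j(x)=\rho(y_j,x)^p$, put
$$H(z)=\min_{\sigma\in\mathcal S_n}\sum_{i=1}^n c_{\sigma(i)}(z_i)=n\,\mathcal W_p(y_{1:n},z_{1:n})^p,\qquad t=n\varepsilon^p, \tag{1}$$
where $\mathcal S_n$ is the set of permutations. A data set is *accepted* if $H(z)\le t$. More generally, we call an *assignment cost* any function defined by the minimum in (1), with real measurable $c_j$ that are bounded below.

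The WABC likelihood is $L_\theta=L_\theta(\varepsilon)=\mu_\theta^{\otimes n}(H\le t)$. We assume that $\alpha=\int L_\theta\,\pi(d\theta)$ is positive. The joint target is
$$\Pi(d\theta,dz)=\alpha^{-1}\,\mathbf 1\{H(z)\le t\}\,\pi(d\theta)\,\mu_\theta^{\otimes n}(dz), \tag{2}$$
and its first marginal is the WABC posterior $\pi^\varepsilon$. We write $R=\sup_\theta L_\theta/\alpha$. This is the expected number of prior draws that rejection sampling would need if $L_\theta$ could be evaluated.

The *error* of a sampler is the total variation distance between the law of its output and its target, with failure counted as an additional outcome. Arithmetic operations, comparisons, exponentials, logarithms, uniform random numbers, evaluations of $c_j$ and draws from $\pi$ or $\mu_\theta$ have unit cost. The notation $\tilde O$ hides powers of $\log(2m)$.

### 1.2 The cost of simulating whole data sets

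The usual rejection, Markov chain and sequential Monte Carlo versions of ABC return one of the data sets they have simulated. However the parameters are chosen, the probability that one of $N$ such data sets is accepted is at most $N\sup_\theta L_\theta$. Two bounds show how small this can be.

If $\mathcal Y\subset\mathbb R^d$ is Euclidean and the model has uniformly bounded densities, then
$$\sup_\theta L_\theta\le(Cn\varepsilon^d)^n. \tag{3}$$
To see this, use $\mathcal W_1\le\mathcal W_p$, a union bound over permutations, and $\mathbf 1\{\sum_i|u_i|\le n\varepsilon\}\le\exp(n-\sum_i|u_i|/\varepsilon)$.

Suppose instead that $\mathcal Y$ has diameter $D$. Let $\hat\mu_n$ be the empirical distribution of the observations, and $\hat\varepsilon=\inf_\theta\mathcal W_p(\hat\mu_n,\mu_\theta)$. Convexity gives $\mathbb EH\ge n\hat\varepsilon^p$. For $\varepsilon<\hat\varepsilon$, the bounded differences inequality then gives
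$$\sup_\theta L_\theta\le\exp\{-2n(\hat\varepsilon^p-\varepsilon^p)^2/D^{2p}\}. \tag{4}$$

These samplers therefore need exponential time below a small multiple of $n^{-1/d}$, and at any fixed threshold below the misspecification level.

### 1.3 Related works and plan

The theory of ABC with distances between empirical distributions has mostly concerned statistical properties of the target; see Bernton et al. (2019), Frazier (2020) and Legramanti, Durante and Alquier (2022). Miller and Dunson (2019) and Dewaskar et al. (2023) compute related coarsened likelihoods through large-sample approximations. Prangle, Everitt and Kypraios (2018) estimate small ABC likelihoods by rare-event simulation, and their cost analysis assumes that the inner Markov kernels mix well. Methods that compare each observation separately with simulations (Barthelmé and Chopin, 2014; White, Kypraios and Preston, 2015) avoid the exponential cost by changing the target. Simulated observations are recombined by Picchini and Everitt (2019), and Luciano et al. (2025) match the data to an oversized synthetic sample. We know of no earlier polynomial-time guarantee for the WABC posterior in the regimes (3) and (4).

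Our main tool comes from combinatorics. Assignment costs are standard examples of valuated matroids (Dress and Wenzel, 1992; Murota, 2003). Brändén and Huh (2020) showed that valuated matroids generate Lorentzian polynomials, and Anari, Liu, Oveis Gharan and Vinzant (2024) proved a spectral gap for the associated exchange walks. On finite spaces, Proposition 2.1 below follows from those results. We give a direct proof on general spaces, using the ultrametric idea of Brändén and Huh and the device of squaring the generator (Knabe, 1988; Boudou et al., 2006). The accepted subsets do not in general form the bases of a matroid, so a further argument is needed to reach the sharp threshold.

We also use annealed importance sampling (Neal, 2001), with a schedule of the type in Bezáková et al. (2008). Our second moment calculation goes back to Hoeffding (1948), and resembles those for spread measures in Mossel et al. (2022). Random reduction of the ground set of a matroid appears in Anari and Dereziński (2020).

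Section 2 presents the sampler and its running time, Section 3 its simulation budget, and Section 4 other distances and time series. Proofs are in the appendix.

## 2 Pooled Wasserstein ABC

Let $x_1,\dots,x_m$ be a pool of points of $\mathcal Y$, with $m\ge n$. For a subset $S\subset\{1,\dots,m\}$ of size $n$, write $H(S)$ for the cost of $(x_i)_{i\in S}$. The proportion of accepted subsets is
$$U=\binom mn^{-1}\sum_{|S|=n}\mathbf 1\{H(S)\le t\}. \tag{5}$$
If the pool is an i.i.d. sample from $\mu_\theta$, then $U$ is an unbiased estimator of $L_\theta$.

### 2.1 Illustration on three special cases

Take $\mathcal Y=\{0,1\}$, all $y_j=1$ and $\varepsilon=0$, and let $\mu_\theta$ be a fair coin. Rejection needs $2^n$ data sets on average. In contrast, $\mathbb EU^2/L_\theta^2\le(1+2n/m)^n$, by (15) in the appendix. A pool of order $n^2$ thus estimates the likelihood with bounded relative variance.

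In that example $U$ has a closed form, which is not the case in general. If $\mathcal Y=[0,\infty)$, $p=1$ and all $y_j=0$, then (5) counts the solutions of a knapsack problem with a given number of items; see Morris and Sinclair (2004) and Dyer (2003) on approximate counting for knapsack problems.

Next, take a bipartite graph between the observations and the pool. Let $\rho$ equal one on its edges and two on all other pairs of distinct points. With $\varepsilon=1$, (5) counts the bases of a transversal matroid of rank $n$, a problem whose approximation was settled by Anari et al. (2024). An algorithm for (5) has to cover both of these counting problems.

### 2.2 Replacing one observation at a time

Let $P$ be one of the following two laws on $n$-tuples:

* (a) a product measure $\mu^{\otimes n}$;
* (b) the law of $n$ draws without replacement from a labelled pool of size $m$.

For an assignment cost $H$ and $\beta\ge0$, define
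$$Q_\beta(dz)=Z(\beta)^{-1}e^{-\beta H(z)}P(dz),$$
where $Z(\beta)$ is the normalizing constant. Let $E_i$ denote conditional expectation under $Q_\beta$ given all coordinates but the $i$th. The kernel $T_\beta=n^{-1}\sum_iE_i$ discards a uniformly chosen observation and redraws it from its conditional law. In case (b), symmetric functions are functions of the subset $S$, and we regard $T_\beta$ as a kernel on subsets.

**Proposition 2.1.** *In both cases, for every assignment cost, every $\beta\ge0$ and every symmetric $f\in L^2(Q_\beta)$,*
$$\operatorname{Var}_{Q_\beta}(f)\le\sum_{i=1}^nQ_\beta\{(f-E_if)^2\}. \tag{6}$$
*Consequently $T_\beta$ has norm at most $1-1/n$ on centered symmetric functions.*

The constant is the same as for independent coordinates. It does not depend on $\beta$, on the dimension, or on the shape of $\mu$.

### 2.3 From the penalty to the threshold

Suppose that a draw from $Q_\beta$ is kept with probability
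$$\phi_\beta(z)=e^{\beta(H(z)-t)}\,\mathbf 1\{H(z)\le t\}\le1.$$
The retained draws then have exactly the law $P(\,\cdot\mid H\le t)$. This is efficient only if $Q_\beta$ puts enough mass just below the threshold. No local limit theorem for $H$ is available in our generality, but (6) can replace one.

**Proposition 2.2.** *Suppose that, for all $z$,*
$$e^{-\beta H(z)}\le\kappa\int e^{-\beta H(x,z_{2:n})}\,P(dx\mid z_{2:n}). \tag{7}$$
*Then, for every $t$,*
$$Q_\beta(\phi_\beta)\ \ge\ \frac{Q_\beta(H\le t)\,Q_\beta(H>t)}{n\kappa}.$$
*In case (b), condition (7) always holds with $\kappa=m$.*

It therefore suffices to choose $\beta$ so that $t$ is roughly a median of $H$ under $Q_\beta$.

### 2.4 Counting and sampling the accepted subsets

In the following algorithm, $C_0$ is a sufficiently large absolute constant.

**Algorithm 1.** The input is a pool and a number $\delta\in(0,1]$.

1. *Rescale.* Compute $\min_SH(S)$ by solving a rectangular assignment problem. If it exceeds $t$, return the weight $w=0$. Otherwise construct the assignment cost $G$ of Lemma A.1. It satisfies $\min G=0$ and $G\le4n$, and $G(S)\le1$ exactly when $S$ is accepted. In the remaining steps, $Q_\beta$ and $T_\beta$ refer to $G$.

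2. *Set the schedule.* Let $\ell=n\log m+2$, $r=1/\{20\ell\log(8n)\}$ and $\beta_k=\frac{\ell}{4n}\{(1+r)^k-1\}$. Let $k_{\max}$ be the first $k$ with $\beta_k\ge\ell$.

3. *Locate the median.* For each $k\le k_{\max}$, run $\lceil C_0(\ell+\log k_{\max})\rceil$ independent chains with kernel $T_{\beta_k}$. Each starts from a minimizer of $G$ and makes $\lceil n(\ell+3)\rceil$ steps. Let $k_*$ be the first $k$ for which at least half of the final subsets are accepted, or $k_{\max}$ if there is none.

4. *Anneal.* Draw $S_0$ uniformly. For $k=1,\dots,k_*$, obtain $S_k$ from $S_{k-1}$ by $s=\lceil n\log(nmk_{\max})\rceil$ steps of $T_{\beta_k}$. Give $S_{k_*}$ the weight
$$\omega=e^{\beta_{k_*}G(S_{k_*})}\,\mathbf 1\{G(S_{k_*})\le1\}\prod_{k=1}^{k_*}e^{-(\beta_k-\beta_{k-1})G(S_{k-1})}.$$

5. *Average.* Perform step 4 independently $\lceil C_0nm/\delta\rceil$ times. Return the average weight $w$ and one final subset $S$, chosen with probability proportional to its weight.

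When $w=0$, the subset $S$ is arbitrary.

**Theorem 2.3.** *For every ground metric, order $p\in[1,\infty)$, data set, threshold and pool, Algorithm 1 uses $\tilde O(n^4m^2/\delta)$ operations. Its output satisfies, for every function $f$ on subsets,*
$$\mathbb E[wf(S)]=\binom mn^{-1}\sum_{S':\,H(S')\le t}f(S'),\qquad\operatorname{Var}(w)\le\delta U^2. \tag{8}$$
*In particular $\mathbb Ew=U$. If $U>0$, the law of $S$ is within total variation distance $\sqrt\delta$ of the uniform law on the accepted subsets.*

The *pooled sampler* with budget $(N,m)$ proceeds as follows.

1. Draw $\theta_1,\dots,\theta_N$ independently from $\pi$, and a pool of size $m$ from each $\mu_{\theta_i}$.
2. Apply Algorithm 1 with $\delta=1$ to each pool, obtaining $(w_i,S_i)$.
3. Select $i$ with probability proportional to $w_i$. Return $\theta_i$ and the points of $S_i$, in uniformly random order. If all weights vanish, report failure.

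It uses $Nm$ simulated observations and $\tilde O(Nn^4m^2)$ operations.

## 3 Theoretical properties

We first compare the budget of the pooled sampler with that of arbitrary selection rules. We then characterize this budget through a single synthetic observation, and finally bound it explicitly. Only the last step needs assumptions beyond those of Section 1.1.

### 3.1 Comparison with arbitrary selection schemes

A *selection scheme* with budget $(N_0,m_0)$ receives $N_0$ independent prior draws, each with its own pool of $m_0\ge n$ simulated observations. It returns one of the parameters together with $n$ distinct members of its pool, or it reports failure. Its rule is unrestricted: it may be randomized, know the model and take any amount of time.

An *adaptive selection scheme* may in addition choose each parameter as it wishes, given the earlier parameters and pools. The samplers of Section 1.2 are adaptive selection schemes with $m_0=n$. All errors in this subsection and the next refer to the joint target $\Pi$, unless stated otherwise.

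**Theorem 3.1.** *Let $\delta\in(0,1)$ and $m\ge nm_0$.*

*(i) If some selection scheme with budget $(N_0,m_0)$ has error at most $\gamma$, then the pooled sampler with $N\ge22N_0/\delta$ has error at most $2\gamma+\delta$.*

*(ii) If some adaptive selection scheme with budget $(N_0,m_0)$ has error at most $\gamma$, then the pooled sampler with $N\ge22RN_0/\delta^2$ has error at most $2\gamma+3\delta$.*

By Theorem 2.3 and part (i), whenever polynomially many prior simulations contain a good draw from $\Pi$, a comparably good draw can be produced in polynomial time, without knowing the model. The factor $n$ in the pool size cannot be avoided by an algorithm that does not know the model.

**Proposition 3.2.** *For every $n\ge4$ there are two models, with the same prior, data and threshold, that have the following properties. In each of them, for every fixed $\gamma>0$, some selection scheme has error at most $\gamma$ with $N_0=O(1)$ and $m_0=O(n)$. Any algorithm that accesses the model only by simulation, and samples $\pi^\varepsilon$ with error at most $1/10$ in both models, needs a budget of at least $cn^2$ simulated observations, for an absolute constant $c>0$.*

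### 3.2 Reduction to a single synthetic observation

Let
$$q_1(\theta,x)=\alpha^{-1}\mu_\theta^{\otimes(n-1)}\{H(x,z_{2:n})\le t\}$$
be the density of $(\theta,z_1)$ under $\Pi$, with respect to $\pi(d\theta)\mu_\theta(dx)$. For $K\ge1$, define
$$\tau(K)=\Pi\Big(\max_{i\le n}q_1(\theta,z_i)>K\Big).$$
The typical size of $q_1$ under $\Pi$ is the sample size needed for importance sampling of the pair $(\theta,z_1)$ alone (Chatterjee and Diaconis, 2018). It also controls the whole problem.

**Theorem 3.3.** *Let $K\ge1$ and $\delta\in(0,1)$.*

*(i) Every selection scheme with budget $(N_0,m_0)$ has error at least $\tau(K)-N_0m_0/K$.*

*(ii) The pooled sampler with $N\ge288K/\delta^2$ and $m\ge288n^7K^2/\delta^2$ has error at most $2\tau(K)+\delta$.*

Thus the dependence among the $n$ members of an accepted data set costs only a polynomial amount. This fails for general discrepancies. For example, take two uniform points on a circle and accept when they are within $\varepsilon$ of each other. Each accepted point is still uniform, so $q_1\equiv1$, yet the budget needed to find an accepted pair diverges as $\varepsilon\to0$.

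### 3.3 Explicit budgets

We give two sufficient conditions at a parameter $\theta$. Each comes with a constant $\kappa$. The first asks that the model can get close to every observation separately.

**Assumption 1.** The threshold is positive, and $\mu_\theta\{x:\rho(y_j,x)\le\varepsilon/2\}\ge\eta>0$ for every $j$. In this case set $\kappa=2/\eta^2$.

The second involves no local masses, and no dimension enters it.

**Assumption 2.** The space $\mathcal Y$ has diameter at most $D$, and $L_\theta(\varepsilon')\ge e^{-nI}$ for some $0\le\varepsilon'<\varepsilon$ and $I\ge0$. In this case set $\kappa=\exp\{D^p(I+1)/(\varepsilon^p-\varepsilon'^p)\}$.

**Proposition 3.4.** *Let $m\ge8n^3\kappa^2$. If Assumption 1 or 2 holds at $\theta$ and the pool is drawn from $\mu_\theta$, then the weight returned by Algorithm 1 satisfies*
$$\mathbb Ew=L_\theta,\qquad\mathbb Ew^2\le(1+\delta)\Big(1+\frac{8n^3\kappa^2}m\Big)L_\theta^2.$$
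*If one of the assumptions holds, with constant at most $\kappa$, on a set of $\pi^\varepsilon$-probability at least $1-\gamma$, then the pooled sampler has error at most $2\gamma+16R/N$.*

Under Assumption 2, with $D$, $p$, $\varepsilon$ and $\varepsilon'$ fixed, the cost of estimating the likelihood is polynomial in $n$ and in the $n$th root of $1/L_\theta(\varepsilon')$.

This covers the regime (4). Suppose that an i.i.d. sample from some distribution $\mu_\star$ is within $\varepsilon'$ of the observations with probability at least $1/2$. The data processing inequality gives $n\,\mathrm{KL}(\mu_\star\mid\mu_\theta)\ge\frac12\log\{1/L_\theta(\varepsilon')\}-\log2$. If this divergence is finite, one can take $I=2\,\mathrm{KL}(\mu_\star\mid\mu_\theta)+\log4$.

For the regime (3) we use the following conditions on the model.

**Assumption 3.** The spaces $\mathcal Y\subset\mathbb R^d$ and $\mathcal H\subset\mathbb R^{d_\theta}$ carry the Euclidean distance. Each $\mu_\theta$ has a positive Lebesgue density $f_\theta$ on $\mathcal Y$, and $\log f_\theta(x)$ is $\Lambda$-Lipschitz in $\theta$. There is $b>0$ such that $\pi(B(\theta,u))\ge bu^{d_\theta}$ and $\mu_\theta(B(x,u))\ge bu^d$ for all $\theta\in\mathcal H$, $x\in\mathcal Y$ and $0<u\le1$.

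**Corollary 3.5.** *Under Assumption 3, for every data set and all $\varepsilon,\delta\in(0,1]$, the pooled sampler with*
$$N=\big\lceil16e^\Lambda n^{d_\theta}/(b\delta)\big\rceil,\qquad m=\big\lceil32\,n^3b^{-4}(2/\varepsilon)^{4d}\big\rceil$$
*has error at most $\delta$. For a fixed model, its cost is polynomial in $n$, $1/\varepsilon$ and $1/\delta$. If $\log f_\theta(x)$ is also $\Lambda$-Lipschitz in $x$, the law of the returned parameter is within $\delta+2\Lambda n\varepsilon$ of the exact posterior in total variation.*

The last statement makes the limit $\varepsilon\to0$ of Bernton et al. (2019) computationally effective for these models. If only that limit is wanted, estimating the density at each observation is also polynomial in fixed dimension. The corollary gives the WABC posterior itself, at every threshold in $(0,1]$.

## 4 Other distances and time series

### 4.1 Kernel distances and sample means

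Bernton et al. (2019) close by asking for a comparison of the available distances. Consider the discrepancies given by
$$\mathfrak D^2(y,z)=\frac1{n^2}\sum_{i,j=1}^n\big\{\psi(|y_i-y_j|)+\psi(|z_i-z_j|)-2\psi(|y_i-z_j|)\big\}. \tag{9}$$
The choice $\psi(u)=e^{-u^2/2h^2}$, with a fixed rational bandwidth $h$, gives the Gaussian maximum mean discrepancy. The choice $\psi(u)=-u$ gives the energy distance, and $\psi(u)=-u^2/2$ gives the distance between sample means.

**Proposition 4.1.** *Consider instances with a uniform prior on $\{0,1\}$, $n$ observations in $\{0,1\}^{3n}$, a rational threshold and positive acceptance probability. Let $\mu_0$ and $\mu_1$ be given as lists of atoms in $\{0,1\}^{3n}$, with rational masses of at least $(3n)^{-9}$.*

*(i) With the Wasserstein distance, the pooled sampler achieves error $\delta$ on all these instances at a cost polynomial in $n$ and $1/\delta$.*

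*(ii) With any of the three discrepancies above, no randomized polynomial-time algorithm samples the ABC posterior with error at most $1/4$ on all these instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Part (ii) is stated in the usual Turing model. The three discrepancies are cheaper to evaluate than the Wasserstein distance, but in this worst-case sense their posteriors are harder to sample.

### 4.2 Dependent data and random thresholds

The proofs of Theorems 3.1 and 3.3 are unchanged if $c_j$ and $t$ depend measurably on $\theta$. They therefore cover the residual reconstruction of Bernton et al. (2019) for time series, when the residuals are compared with an i.i.d. sample from their reference law. Including the threshold in $\theta$ covers the Wasserstein version of the coarsened posterior of Miller and Dunson (2019). Including a shared latent variable in $\theta$ covers conditionally i.i.d. data.

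General dependence is different. Let the model be a simple random walk on a connected graph with $n$ vertices, started uniformly. Let the observations list the vertices, and take $\varepsilon=0$. The WABC likelihood is positive exactly when the graph has a Hamiltonian path. Approximating it within any multiplicative factor is therefore NP-hard, even for explicitly given Markov chains.

## 5 Discussion

For i.i.d. models, the exponential cost of WABC in the regimes of Section 3.3 comes from treating synthetic data sets as indivisible. Once their members can be recombined, the cost is governed by the parameter and one synthetic observation, and the structure of optimal assignments makes the recombination tractable.

These are complexity results, and we report no numerical experiments. Drawing parameters from the prior is expensive when $d_\theta$ is large. However, the weight in (8) is a nonnegative unbiased estimator of $L_\theta$ for every $m\ge n$, and it remains so if the chains in Algorithm 1 are shortened. It can thus be used in a pseudo-marginal algorithm (Andrieu and Roberts, 2009) whose invariant distribution has exactly the marginal $\pi^\varepsilon$.

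Two questions are left open here. One is whether replacing one observation at a time mixes rapidly under the sharp constraint itself, with no penalty. The other concerns independent observations that are not identically distributed, as in curve matching for regression models. Our argument does not cover them, because Proposition 2.1 uses symmetry.

## A Proofs

### A.1 The penalized distribution

**Proof of Proposition 2.1.** For $n=1$, (6) is an identity. Let $n\ge2$, fix $z_{3:n}$, and put $h(a,b)=H(a,b,z_{3:n})$.

*Step 1: exchange.* For all points $a,b,c,o$, not necessarily distinct,
$$h(a,b)+h(c,o)\ge\min\{h(a,c)+h(b,o),\ h(a,o)+h(b,c)\}. \tag{10}$$
To prove this, regard $a,b,c,o,z_3,\dots,z_n$ as $n+2$ distinct left vertices of a bipartite multigraph, with right vertices $1,\dots,n$. Superpose an optimal matching for $(a,b,z_{3:n})$ and one for $(c,o,z_{3:n})$. The vertices $a,b,c,o$ have degree one, and all others have degree two.

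The component of $a$ is therefore an alternating path with both ends on the left, so it has even length. It starts with an edge of the first matching, and hence ends with an edge of the second, at $c$ or at $o$. Exchange the two matchings along this path. This preserves the total cost and produces matchings for one of the two pairings on the right of (10).

*Step 2: negative correlation.* The kernel $\Gamma=e^{-\beta h}$ is symmetric, positive and bounded. Fix $o$ and set
$$u(a,b)=\frac{\Gamma(a,b)}{\Gamma(a,o)\Gamma(b,o)},\qquad u_0=\frac1{\Gamma(o,o)}.$$
By (10), $u(a,b)\le\max\{u(a,c),u(b,c)\}$. Taking $c=o$ gives $u\le u_0$.

For each $v\ge0$, the relation $u(a,b)\le v$ is symmetric and transitive. On any finite family of points, its indicator matrix consists of disjoint diagonal blocks of ones, with zeros elsewhere. It is thus positive semidefinite, and so is $u_0-u=\int_0^{u_0}\mathbf 1\{u\le v\}\,dv$. It follows that
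$$\Gamma(a,b)=u_0\,\Gamma(a,o)\Gamma(b,o)-\Gamma_1(a,b), \tag{11}$$
where $\Gamma_1$ is a bounded positive semidefinite kernel. Such a kernel satisfies $\iint g(a)g(b)\Gamma_1(a,b)\,\mu(da)\mu(db)\ge0$ for bounded $g$. Indeed, apply positive semidefiniteness to $l$ independent draws from $\mu$, take expectations, divide by $l^2$ and let $l\to\infty$.

In case (a), the conditional law of $(z_1,z_2)$ is proportional to $\Gamma(a,b)\mu(da)\mu(db)$. In case (b) the same holds with $\mu$ uniform on the unused labels and with the diagonal of $\Gamma$ removed. Removing the diagonal only adds a nonnegative diagonal matrix to $\Gamma_1$ in (11).

Given a bounded $g$, choose $\lambda$ such that $\int(g-\lambda)\Gamma(\cdot,o)\,d\mu=0$. Conditionally on $z_{3:n}$, (11) gives
$$0\ge\mathbb E[(g(z_1)-\lambda)(g(z_2)-\lambda)]=\operatorname{Cov}(g(z_1),g(z_2))+(\mathbb Eg(z_1)-\lambda)^2.$$
The conditional covariance is therefore nonpositive.

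*Step 3: the spectrum.* Let $f$ be bounded and symmetric. Condition on $z_{3:n}$ and subtract the conditional mean of $f$, which changes neither $f-E_1f$ nor $f-E_2f$. By symmetry, $E_2f=g(z_1)$ and $E_1f=g(z_2)$ for the same centered function $g$. Write $g_i=g(z_i)$. Since $\mathbb E[fg_i]=\mathbb Eg_i^2$, expanding both sides shows that
$$\mathbb E[(f-g_1)(f-g_2)]=\mathbb E(f-g_1-g_2)^2-\mathbb E[g_1g_2].$$
This is nonnegative by Step 2. Averaging over $z_{3:n}$ and using symmetry, we get $\langle f-E_if,f-E_jf\rangle\ge0$ in $L^2(Q_\beta)$ for all $i\ne j$.

The operator $\mathcal L=\sum_i(\mathrm{Id}-E_i)$ is self-adjoint, preserves symmetric functions and satisfies $0\le\mathcal L\le n$. We have shown that
$$\|\mathcal Lf\|^2\ge\sum_i\|f-E_if\|^2=\langle f,\mathcal Lf\rangle,$$
and this extends by density to all symmetric $f\in L^2(Q_\beta)$. On that space, the spectrum of $\mathcal L$ is therefore contained in $\{0\}\cup[1,n]$.

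If $\mathcal Lf=0$, then $f=E_if$ for every $i$. In case (a), $Q_\beta$ is equivalent to a product measure, so $f$ is almost surely constant. In case (b), $f$ is constant because any two subsets are connected by single exchanges. This proves (6). The last claim follows from $T_\beta=\mathrm{Id}-\mathcal L/n$. ∎

**Proof of Proposition 2.2.** Apply (6) to $f=\mathbf 1\{H\le t\}$. Since $E_1$ is an orthogonal projection and $f^2=f$,
$$Q_\beta(H\le t)\,Q_\beta(H>t)\le n\,Q_\beta\{f(1-E_1f)\}.$$
By (7),
$$1-E_1f(z)=Q_\beta(H>t\mid z_{2:n})\le\frac{e^{-\beta t}}{\int e^{-\beta H(x,z_{2:n})}P(dx\mid z_{2:n})}\le\kappa\,e^{\beta(H(z)-t)}.$$
Hence $f(1-E_1f)\le\kappa\phi_\beta$, which gives the bound. In case (b), $P(\,\cdot\mid z_{2:n})$ gives mass $1/(m-n+1)$ to $z_1$, so (7) holds with $\kappa=m$. ∎

### A.2 Analysis of Algorithm 1

**Lemma A.1.** *If some subset of the pool is accepted, one can construct in $O(n^2m)$ operations an assignment cost $G$ such that $\min_SG(S)=0$, $\max_SG(S)\le4n$, and $G(S)\le1$ if and only if $H(S)\le t$.*

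**Proof.** Let $H_0=\min_SH(S)$. The Hungarian method (Burkard et al., 2009) computes $H_0$ together with dual variables $u_j\in\mathbb R$ and $v_i\ge0$ such that
$$\bar c_{ji}=c_j(x_i)-u_j+v_i\ge0,\qquad H_0=\sum_ju_j-\sum_iv_i.$$
By complementary slackness, at most $n$ of the $v_i$ are nonzero. For every $S$,
$$H(S)-H_0=\min_\sigma\sum_{i\in S}\bar c_{\sigma(i)i}+\sum_{i\notin S}v_i,$$
where $\sigma$ ranges over the bijections from $S$ to $\{1,\dots,n\}$.

Let $\Delta=t-H_0\ge0$. Put $\chi(x)=\min(x/\Delta,2)$ if $\Delta>0$, and $\chi(x)=2\cdot\mathbf 1\{x>0\}$ if $\Delta=0$. Define
$$G(S)=\min_\sigma\sum_{i\in S}\chi(\bar c_{\sigma(i)i})+\sum_{i\notin S}\chi(v_i).$$
This is the assignment cost with entries $\chi(\bar c_{ji})-\chi(v_i)+n^{-1}\sum_{i'}\chi(v_{i'})$. It is nonnegative, vanishes at a minimizer of $H$, and is at most $2n+2n$. Finally, nonnegative numbers sum to at most $\Delta$ exactly when their images under $\chi$ sum to at most one. ∎

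**Proof of Theorem 2.3.** If $U=0$, step 1 returns $w=0$. Suppose that $U>0$. Write $Q_k=Q_{\beta_k}$, $h_k=\beta_k-\beta_{k-1}$, $M_k=Q_k(G)$ and $g_k=dQ_k/dQ_{k-1}$. Below, $C$ denotes absolute constants.

*Step 1: the schedule.* The entropy of $Q_\beta$ on subsets equals $\beta Q_\beta(G)+\log\sum_Se^{-\beta G(S)}$. It is at most $\log\binom mn\le\ell-2$, and the second term is nonnegative because $\min G=0$. Hence $\beta_kM_k\le\ell$. We also have $M_k\le4n$ and $h_{k+1}=r\{\beta_k+\ell/(4n)\}$, so
$$h_{k+1}M_k\le2r\ell\le1/20. \tag{12}$$
Since $G\ge0$, Jensen's inequality gives
$$g_k\le Z(\beta_{k-1})/Z(\beta_k)\le e^{h_kM_{k-1}}\le e^{1/20}.$$
From the definition of the schedule, $rk_{\max}\le2\log(8n)$ and $\beta_{k_{\max}}\le2\ell$.

Let
$$v_k=Q_{k-1}(g_k^2)=\frac{Z(\beta_k+h_k)\,Z(\beta_{k-1})}{Z(\beta_k)^2}\ge1.$$
The function $\log Z$ is convex, with derivative $-Q_\beta(G)$, and $\beta_k+h_k\le\beta_{k+1}$. Thus $\log v_k\le h_k(M_{k-1}-M_{k+1})$. Sum by parts, and use $h_{k+1}-h_{k-1}\le2rh_{k+1}$ together with (12):
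$$\sum_{k=1}^{k_{\max}}\log v_k\le h_1M_0+h_2M_1+\sum_{k=2}^{k_{\max}-1}(h_{k+1}-h_{k-1})M_k\le4r\ell(1+rk_{\max})\le\frac12. \tag{13}$$

*Step 2: the choice of $k_*$.* Let $p_k=Q_k(G\le1)$. Then $p_k\le e^{1/20}p_{k-1}$, and $1-p_{k_{\max}}\le\binom mne^{-\ell}\le e^{-2}$.

A minimizer of $G$ has $Q_k$-probability at least $e^{-\ell}$. By Proposition 2.1, each chain in step 3 of the algorithm ends within total variation distance $\frac12e^{-(\ell+3)}e^{\ell/2}<1/40$ of $Q_k$. By Hoeffding's inequality and a union bound, every empirical proportion is within $1/20$ of the corresponding $p_k$, except on an event of probability at most $e^{-3\ell}$.

Outside that event $p_{k_*}\ge0.45$, and either $k_*=0$ or $p_{k_*}\le0.55e^{1/20}<0.58$. Put $\phi=e^{\beta_{k_*}(G-1)}\mathbf 1\{G\le1\}$. Then
$$Q_{k_*}(\phi)\ge1/(5nm). \tag{14}$$
For $k_*=0$ this holds because $Q_0(\phi)=p_0$. Otherwise it follows from Proposition 2.2 with $\kappa=m$.

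*Step 3: the mean.* Condition on $k_*$. The kernel $T_{\beta_k}$ preserves $Q_k$, so by induction on $k$,
$$\mathbb E\Big[f(S_k)\prod_{i\le k}e^{-h_iG(S_{i-1})}\Big]=P(e^{-\beta_kG}f).$$
Hence $\mathbb E[\omega f(S_{k_*})]=P(f\,\mathbf 1\{G\le1\})$, whatever the value of $k_*$. Averaging the weights and selecting proportionally to them preserves this identity. This proves the first part of (8).

*Step 4: the variance.* Still conditionally on $k_*$,
$$\frac\omega U=\frac{\phi(S_{k_*})}{Q_{k_*}(\phi)}\prod_{k\le k_*}g_k(S_{k-1}).$$
Let $F_k$ be the density, with respect to $Q_k$, of the measure $\mathbb E[\mathbf 1\{S_k\in\cdot\}\prod_{i\le k}g_i(S_{i-1})^2]$. By reversibility, $F_0=1$ and $F_k=T_{\beta_k}^s(g_kF_{k-1})$.

Set $a_k=Q_k(F_k)$, $b_k=\|F_k-a_k\|_{L^2(Q_k)}$ and $\zeta=1/(nmk_{\max})$. By Proposition 2.1, $T_{\beta_k}^s$ has norm at most $\zeta$ on centered functions. Using $a_k=Q_{k-1}(g_k^2F_{k-1})$ and $g_k\le e^{1/20}$, we obtain
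$$a_k\le v_ka_{k-1}+2b_{k-1},\qquad b_k\le2\zeta(a_{k-1}+b_{k-1}).$$
Therefore $a_k+2b_k\le(v_k+4\zeta)(a_{k-1}+2b_{k-1})$. By (13), $a_k+2b_k\le e^{9/2}$ for all $k\le k_*$, and then $b_k\le C\zeta$.

Since $0\le\phi\le1$, whenever (14) holds,
$$\mathbb E[(\omega/U)^2\mid k_*]=\frac{Q_{k_*}(F_{k_*}\phi^2)}{Q_{k_*}(\phi)^2}\le\frac{a_{k_*}Q_{k_*}(\phi)+b_{k_*}}{Q_{k_*}(\phi)^2}\le Cnm.$$
For any value of $k_*$ we have $\omega\le e^{2\ell}$ and $U\ge e^{-\ell}$, so the same conditional moment is at most $e^{3\ell}$. The exceptional event of Step 2 thus contributes at most one. Given $k_*$, the repetitions are independent with mean $U$. Hence $\operatorname{Var}(w)\le\delta U^2$ if $C_0$ is large enough.

For any family $\mathcal A$ of subsets, $|\mathbb P(S\in\mathcal A)-\mathbb E[w\mathbf 1\{S\in\mathcal A\}]/U|\le\mathbb E|w/U-1|\le\sqrt\delta$. This gives the claim on the law of $S$.

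*Step 5: the running time.* Maintain an optimal matching of the current subset and its dual variables. After one point is removed, a single shortest-path computation gives, for every $j$, the optimal cost $D_j$ of matching the remaining points to the observations other than $y_j$. This takes $O(n^2)$ operations. The cost after adding a candidate point is the minimum over $j$ of $D_j$ plus the entry that links the candidate to $j$. One augmentation of the Hungarian method then restores optimality. A step of $T_\beta$ therefore costs $O(nm)$, and initializing a chain costs $O(n^3)$.

Since $\ell$ and $k_{\max}$ are $\tilde O(n)$, step 3 of the algorithm makes $\tilde O(n^4)$ such steps. Steps 4 and 5 make $\tilde O(n^3m/\delta)$. As $n\le m$, the total cost is $\tilde O(n^4m^2/\delta)$. ∎

### A.3 The simulation budget

Let $q=\alpha^{-1}\mathbf 1\{H\le t\}$ be the density of $\Pi$ with respect to $\pi(d\theta)\mu_\theta^{\otimes n}(dz)$. For a function $q'(\theta,z)$ and $0\le k\le n$, let $q'_k(\theta,z_{1:k})$ be its integral over $z_{k+1:n}$ with respect to $\mu_\theta^{\otimes(n-k)}$.

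**Lemma A.2.** *Let $0\le q'\le q$ be symmetric in $z$, with total integral at least $1-\gamma$. Suppose that $q_k'\le A_k$ almost everywhere, for $0\le k\le n$. Then the pooled sampler has error at most $2\gamma+8\Sigma/N$, where*
$$\Sigma=\sum_{k=0}^n\binom nk^2\binom mk^{-1}A_k\le\sum_{k=0}^n\binom nk\Big(\frac nm\Big)^kA_k.$$

**Proof.** Let $W_i=w_i/\alpha$, and let $\xi_i$ be the pair formed by $\theta_i$ and its randomly ordered subset. By (8), $\mathbb E[W_i\mathbf 1\{\xi_i\in B\}]=\Pi(B)$ for every measurable $B$. In particular $\mathbb EW_i=1$. Jensen's inequality, applied to $W_2+\dots+W_N$, shows that the output lies in $B$ with probability at least
$$\mathbb E\Big[\mathbf 1\{\xi_1\in B\}\frac{NW_1}{W_1+N}\Big]\ge\Pi(B)-\mathbb E\min(W_1,W_1^2/N).$$
Let $V=U/\alpha$ for the first pool. Conditioning on $\theta_1$ and this pool, and using (8) with $\delta=1$, the error is at most $\mathbb E\min(V,2V^2/N)$.

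Write $V=V'+V''$, where $V'=\binom mn^{-1}\sum_Sq'(\theta_1,x_S)$. Then $V''\ge0$ and $\mathbb EV''\le\gamma$. Distinguishing the cases $V'\le V''$ and $V'>V''$ gives
$$\min(V,2V^2/N)\le2V''+8V'^2/N.$$

If $|S\cap S'|=k$, then $\mathbb E[q'(\theta_1,x_S)q'(\theta_1,x_{S'})]=\int(q_k')^2\le A_k$, because $\int q_k'\le1$. By a union bound, two independent uniform subsets share at least $k$ elements with probability at most $\binom nk^2\binom mk^{-1}$. Therefore
$$\mathbb EV'^2\le\Sigma, \tag{15}$$
and the lemma follows. ∎

**Proof of Theorem 3.1.** Put the observations returned by the scheme in uniformly random order. This does not increase its error, since $\Pi$ is symmetric. Let $\tilde\Pi$ be the law of the output, restricted to the event that the scheme does not fail. Let $\nu$ be the average of the laws of its $N_0$ parameters.

Given the selected pool and subset, $z_{1:k}$ is uniform among $k!\binom nk$ ordered tuples. Bound the sum over these tuples by the sum over all $k!\binom{m_0}k$ ordered tuples of all $N_0$ pools. Each pool is i.i.d. given its parameter. The $(\theta,z_{1:k})$ marginal of $\tilde\Pi$ is therefore at most
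$$N_0\binom{m_0}k\binom nk^{-1}\nu(d\theta)\,\mu_\theta^{\otimes k}(dz_{1:k}). \tag{16}$$

(i) Here $\nu=\pi$. By (16) with $k=n$, $\tilde\Pi$ has a density $\tilde q$. Take $q'=\min(q,\tilde q)$, whose integral is at least $1-\gamma$. Then
$$\Sigma\le N_0\sum_{k=0}^n\binom nk\binom{m_0}k\binom mk^{-1}\le N_0(1+m_0/m)^n\le eN_0.$$
Lemma A.2 and the inequality $8e<22$ give the claim.

(ii) Remove from $\mathcal H$ a $\pi$-null set that carries the singular part of $\nu$. Remove also the set where the density of $\nu$ with respect to $\pi$ exceeds $R/\delta$. The removed set has prior mass at most $\delta/R$, and hence $\pi^\varepsilon$-mass at most $\delta$. On the remaining set $\nu\le(R/\delta)\pi$. The argument of (i), restricted to that set, applies with $\gamma+\delta$ in place of $\gamma$ and $RN_0/\delta$ in place of $N_0$. ∎

**Proof of Proposition 3.2.** Take $\mathcal Y=\mathcal H=\{0,1\}$, a uniform prior, all $y_j=1$ and $\varepsilon=0$. Then $L_\theta=\mu_\theta(1)^n$. In the first model, let $\mu_0(1)=1/2$ and $\mu_1(1)=1/2+1/n$. In the second, exchange these two values.

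A scheme that knows the model can draw $\theta$ from $\pi^\varepsilon$, find this value among $O(1)$ prior draws, and find $n$ ones in its pool of size $O(n)$. It fails with probability at most $\gamma$.

Since $(1+2/n)^n\ge4$, the mass $\pi^\varepsilon(1)$ is at least $4/5$ in the first model and at most $1/5$ in the second. The two output laws of an algorithm with error at most $1/10$ are thus at total variation distance at least $2/5$. Each simulated observation contributes $O(n^{-2})$ to the Kullback–Leibler divergence between the two runs, even when the parameters are chosen adaptively. Pinsker's inequality gives the claim. ∎

The next lemma converts a bound for one observation into bounds for all marginals.

**Lemma A.3.** *Let $P=\mu^{\otimes n}$, let $H$ be an assignment cost, and put $L=P(H\le t)$. Suppose that $Q_{\bar\beta}(H\le t)\ge1/2$, and that (7) holds for all $\beta\in[0,\bar\beta]$ with the same $\kappa\ge1$. Then, for $1\le k\le n$ and all $z_{1:k}$,*
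$$\mu^{\otimes(n-k)}\{H(z_{1:k},\cdot)\le t\}\le4n\kappa^{k+1}L.$$

**Proof.** The claim is trivial if $L\ge1/2$. Otherwise, by continuity, there is $\beta\le\bar\beta$ with $Q_\beta(H\le t)=1/2$. By Proposition 2.2,
$$\frac{\mathbf 1\{H\le t\}}L=\frac{\phi_\beta}{Q_\beta(\phi_\beta)}\,\frac{e^{-\beta H}}{Z(\beta)}\le4n\kappa\,\frac{e^{-\beta H}}{Z(\beta)}.$$
Applying (7) to each of the first $k$ coordinates in turn gives
$$e^{-\beta H(z)}\le\kappa^k\int e^{-\beta H(x_{1:k},z_{k+1:n})}\mu^{\otimes k}(dx_{1:k}).$$
Integrating over $z_{k+1:n}$ completes the proof. ∎

We will use this lemma through the following calculation. Suppose that $A_k=4n\kappa^{k+1}A_0$ for $k\ge1$, and that $m\ge8n^3\kappa^2$. Then
$$\Sigma\le A_0\big\{1+4n\kappa(e^{n^2\kappa/m}-1)\big\}\le A_0\Big(1+\frac{8n^3\kappa^2}m\Big)\le2A_0. \tag{17}$$

**Proof of Theorem 3.3.** (i) By Markov's inequality, each of the $N_0m_0$ simulated pairs $(\theta,x)$ satisfies $q_1(\theta,x)>K$ with probability at most $1/K$. The output of the scheme thus contains such a pair with probability at most $N_0m_0/K$. Under $\Pi$, this probability is $\tau(K)$.

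(ii) Set $\eta=\delta/(6n^2K)$ and $A_0=6K/\delta$. For each $\theta$, let $b_j(\theta)$ be the lower $\eta$-quantile of $c_j$ under $\mu_\theta$, so that
$$\mu_\theta(c_j<b_j)\le\eta\le\mu_\theta(c_j\le b_j).$$
Let $\tilde H_\theta\ge H$ be the assignment cost built from the functions $\max(c_j,b_j)$. Define
$$q'(\theta,z)=\alpha^{-1}\,\mathbf 1\{\tilde H_\theta(z)\le t\}\,\mathbf 1\{L_\theta\le\alpha A_0\}.$$

We first bound the mass lost in passing from $q$ to $q'$. Let $E$ be the set of pairs $(\theta,x)$ such that $c_j(x)<b_j(\theta)$ for some $j$. It has mass at most $n\eta$ under $\pi(d\theta)\mu_\theta(dx)$. Also $\pi(L_\theta>\alpha A_0)\le1/A_0$. If no $(\theta,z_i)$ lies in $E$, then $\tilde H_\theta(z)=H(z)$. Outside an event of $\Pi$-probability $\tau(K)$, all the values $q_1(\theta,z_i)$ are at most $K$. Hence
$$1-\int q'\le\tau(K)+nK\cdot n\eta+K/A_0=\tau(K)+\delta/3.$$

We next bound the marginals of $q'$. Parameters with $\mu_\theta^{\otimes n}(\tilde H_\theta\le t)=0$ contribute nothing. For the others, consider $Q_\beta$ built from $\tilde H_\theta$. By dominated convergence,
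$$Q_\beta(\tilde H_\theta>t)\le\frac{\int e^{-\beta(\tilde H_\theta-t)}\,\mathbf 1\{\tilde H_\theta>t\}\,d\mu_\theta^{\otimes n}}{\mu_\theta^{\otimes n}(\tilde H_\theta\le t)}\longrightarrow0\quad\text{as }\beta\to\infty.$$
Suppose that $z_1$ is assigned to $j$ in an optimal matching for $\tilde H_\theta(z)$. Replacing $z_1$ by any $x$ with $c_j(x)\le b_j$ does not increase $\tilde H_\theta$. Thus (7) holds for every $\beta$, with $\kappa=1/\eta$.

Since $\mu_\theta^{\otimes n}(\tilde H_\theta\le t)\le L_\theta$, we have $q_0'\le A_0$, and Lemma A.3 gives $q_k'\le4n\kappa^{k+1}A_0$ for $k\ge1$. The condition on $m$ is exactly $m\ge8n^3\kappa^2$. By Lemma A.2 and (17), the error is at most
$$2\tau(K)+2\delta/3+16A_0/N\le2\tau(K)+\delta.\qquad∎$$

**Proof of Proposition 3.4.** We check the hypotheses of Lemma A.3.

Under Assumption 1, take $\bar\beta=2\varepsilon^{-p}\log(2/\eta)$. Since $(\varepsilon/2)^p\le\varepsilon^p/2$, we have $\int e^{-\beta c_j}d\mu_\theta\ge\eta^2/2$ for every $j$ and every $\beta\le\bar\beta$. If $z_1$ is optimally assigned to $j$, then $H(x,z_{2:n})\le H(z)+c_j(x)$. This gives (7) with $\kappa=2/\eta^2$. Moreover $H(z)\le\sum_jc_j(z_j)$, so $Z(\bar\beta)\ge(\eta^2/2)^n$. It follows that $Q_{\bar\beta}(H>t)\le e^{-\bar\beta t}/Z(\bar\beta)\le2^{-n}$.

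Under Assumption 2, take $\bar\beta=(I+1)/(\varepsilon^p-\varepsilon'^p)$. Changing one point changes $H$ by at most $D^p$, which gives (7) with $\kappa=e^{\bar\beta D^p}$. Moreover $Z(\bar\beta)\ge\exp(-\bar\beta n\varepsilon'^p-nI)$, so $Q_{\bar\beta}(H>t)\le e^{-n}$.

Now apply (15) and (17) with the prior replaced by a point mass at $\theta$, with $q'=q$ and $A_0=1$. This gives $\mathbb EU^2\le(1+8n^3\kappa^2/m)L_\theta^2$, and the moment claims follow from (8). For the last claim, let $q'$ be the restriction of $q$ to the given set of parameters. Lemma A.2 and (17) then apply with $A_0=R$. ∎

**Proof of Corollary 3.5.** Assumption 1 holds at every $\theta$, with $\eta=b(\varepsilon/2)^d$. If $|\theta-\theta'|\le1/n$, then $L_{\theta'}\ge e^{-\Lambda}L_\theta$. Thus $\alpha\ge e^{-\Lambda}bn^{-d_\theta}L_\theta$ for every $\theta$, that is, $R\le e^\Lambda n^{d_\theta}/b$. Proposition 3.4 gives the error bound, and Theorem 2.3 gives the cost.

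For the last claim, an accepted $z$ satisfies $\mathcal W_1(y,z)\le\varepsilon$. The ratio $\prod_if_\theta(z_i)/\prod_if_\theta(y_i)$ therefore lies between $e^{-\Lambda n\varepsilon}$ and $e^{\Lambda n\varepsilon}$. Integrate over the acceptance region, which does not depend on $\theta$, and normalize. The density of $\pi^\varepsilon$ with respect to the exact posterior is then at least $e^{-2\Lambda n\varepsilon}$. Their total variation distance is at most $2\Lambda n\varepsilon$. ∎

### A.4 Other distances

**Proof of Proposition 4.1.** (i) Each $\mu_\theta$ has at most $(3n)^9$ atoms. Take $N_0=O(\log(2/\delta))$ and $m_0=O(n(3n)^9\log(2n/\delta))$. With probability at least $1-\delta/3$, both parameter values occur, and the first pool of each contains $n$ copies of every atom. A selection scheme can then draw from $\Pi$ and find its draw among the simulations. Apply Theorem 3.1(i), with $\delta/3$ in place of both $\gamma$ and $\delta$, and Theorem 2.3.

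(ii) We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). An instance consists of $s$ distinct triples in $\{1,\dots,3n\}$, and asks whether $n$ of them are pairwise disjoint. We may assume that $s\ge n\ge3$. Identify each triple with its indicator vector, and let all $y_j=0$.

Every triple is at distance $\sqrt3$ from the origin. Two triples are at distance $\sqrt6$ if they are disjoint, and at distance at most $2$ otherwise. For a data set of triples, (9) becomes
$$\mathfrak D^2(y,z)=v+\frac1{n^2}\sum_{i\ne j}\{\psi(|z_i-z_j|)-\psi(\sqrt6)\},$$
where
$$v=(1+1/n)\psi(0)-2\psi(\sqrt3)+(1-1/n)\psi(\sqrt6).$$
In all three cases $\psi$ is strictly decreasing. So $\mathfrak D^2=v$ when the triples are pairwise disjoint, and $\mathfrak D^2\ge v+2\{\psi(2)-\psi(\sqrt6)\}/n^2$ otherwise. A rational threshold that separates these two cases can be computed in polynomial time.

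Let $\mu_0$ be uniform on the $s$ given triples. Let $\mu_1$ be supported on a fixed partition of $\{1,\dots,3n\}$ into $n$ triples. It gives mass $s^{-3}$ to each of the first $n-1$ triples, and the remaining mass to the last. All masses are at least $(3n)^{-9}$. The ABC likelihood of $\theta=1$ satisfies
$$0<L_1\le n!\,s^{-3(n-1)}\le n!\,s^{-n-1}.$$
If an exact cover exists, then $L_0\ge n!\,s^{-n}$, and $\theta=0$ has posterior probability at least $3/4$. Otherwise $L_0=0$. A sampler with error at most $1/4$ returns $\theta=0$ with probability at least $1/2$ in the first case, and at most $1/4$ in the second. Repeating it decides exact cover with bounded error. ∎
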